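# When is there a Representer Theorem? General Norms, Complex Scalars and Point Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A representer theorem guarantees that a regularised interpolation problem has a solution described by a linear combination of the data. The regularisers with this property are known for Hilbert spaces and for strictly convex real Banach spaces. We characterise them for every real normed space, and every strictly convex complex space, in which minimal norm interpolants exist. The regulariser is arbitrary, and the result holds for each fixed number $m$ of data points. For weak\* lower semicontinuous regularisers on a real dual space the answer is explicit: they dominate a non-decreasing function of the norm and agree with it on the faces of dimension less than $m$. Finally we show that in the Hilbert space of a smooth kernel, point evaluations alone already force radial symmetry. The Brownian kernel shows that our smoothness condition is sharp.

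## 1 Introduction

Finitely many observations rarely determine a function, and regularisation is the standard way of choosing among the functions which fit them. In *Tikhonov regularisation* one minimises $\mathcal E((L_i(f),y_i)_{i=1}^m)+\lambda\Omega(f)$ over a normed space $\mathcal B$. Here the $L_i$ are continuous linear functionals, the $y_i$ are observed values, $\mathcal E$ is an error function, $\lambda>0$, and $\Omega$ is the *regulariser*. Fixing the values $L_i(f)$ leaves the *regularised interpolation problem*
$$\min\{\Omega(f): f\in\mathcal B,\ L_i(f)=y_i\ \ \forall i=1,\dots,m\},\tag{1}$$
which is the subject of this paper.

If $\mathcal B$ is a Hilbert space and $\Omega$ a non-decreasing function of the norm, then (1) has a solution in the span of the representers of the $L_i$ (Kimeldorf and Wahba [8], Schölkopf, Herbrich and Smola [14]). This *representer theorem* makes kernel methods computable. In a Banach space it is a dual element of the solution which lies in the span of the $L_i$ (Micchelli and Pontil [9], Unser [15]). Regularisers for which such a solution always exists are called *admissible*.

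Argyriou, Micchelli and Pontil [2] proved that a differentiable admissible regulariser on a Hilbert space is a non-decreasing function of the norm. Dinuzzo and Schölkopf [6] weakened differentiability to lower semicontinuity, and Yu, Cheng, Schuurmans and Szepesvári [16] treated arbitrary regularisers. Schlegel [11, Theorem 3.2] showed that on a uniformly convex, uniformly smooth real Banach space the admissible regularisers are the non-decreasing functions of the norm, up to their values at jumps. He later extended this to strictly convex real spaces, and obtained necessary conditions for $\ell^1_n$ and for a class of spaces he calls uniformly non-rotund [12, 13].

We address three questions which this work leaves open.

*General norms.* It is conjectured in [13, Section 2.2] that the radial bound underlying these results holds in any Banach space. We prove it, and characterise admissibility, for *every real normed space in which minimal norm interpolants exist*. This includes all real reflexive spaces, and all real dual spaces with data from the predual. Without the existence assumption the conjectured bound can fail. We also show that, without strict convexity, the conditions stated in [12, 13] are not sufficient for admissibility.

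*Complex scalars.* It is asked in [11, Remark 3.5] whether anything can be said over $\mathbb C$. We show that the main theorem of [11] holds for complex spaces, and that strict convexity and reflexivity are enough.

*Point evaluations.* The necessity results above test $\Omega$ against all continuous linear functionals, whereas a kernel method usually observes only function values. We prove that for Gaussian and other smooth kernels *function values suffice* to force radial symmetry.

Section 2 collects the background. In Section 3 we state the main theorem and deduce it from two geometric lemmas. Section 4 gives its explicit form for semicontinuous regularisers, and Section 5 treats point evaluations. The counterexample to the unrestricted conjecture is in the appendix.

### 1.1 Notation

We write $\mathbb N_m=\{1,\dots,m\}$. Throughout, $\mathcal B$ is a real or complex normed space of dimension at least two, and regularisers take values in $(-\infty,\infty]$. The space is *strictly convex* if the midpoint of any two distinct unit vectors has norm less than one. A *line* is an affine subspace of dimension one over the scalar field. For non-decreasing $h$ we put $h(r+)=\inf_{s>r}h(s)$. For a nonempty $A\subset\mathcal B$ let
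$$d(A)=\inf_{f\in A}\|f\|,\qquad S(A)=\{f\in A:\|f\|=d(A)\}.$$
Numbered statements from [3, 11, 12, 13] refer to the arXiv versions.

## 2 Minimal norm interpolation

The dual elements of $f\in\mathcal B$ are the members of
$$J(f)=\{L\in\mathcal B^*: L(f)=\|f\|^2,\ \|L\|=\|f\|\}.$$
Their connection with minimal norm interpolation is classical, see [9].

**Proposition 2.1.** *Let $A=\{f: L_i(f)=y_i\ \forall i\in\mathbb N_m\}$ with $L_i\in\mathcal B^*$. A point $f\in A$ lies in $S(A)$ if and only if $J(f)$ meets $\operatorname{span}\{L_i\}$.*

*Proof.* We may assume $f\neq0$. If $L\in J(f)$ lies in the span, then $\|f\|^2=L(g)\le\|f\|\|g\|$ for all $g\in A$. Conversely, if $f\in S(A)$, then $\|f\|$ is the distance from $f$ to $Z=\bigcap\ker L_i$. By Hahn–Banach some $L\in J(f)$ vanishes on $Z$, and so lies in the span. ∎

A representer theorem can therefore hold only if minimal norm interpolants exist. To include non-reflexive spaces we allow the data to come from a subspace of the dual.

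**Definition 2.2** *(Data space).* Let $\mathcal D\subset\mathcal B^*$ be a linear subspace. A *constraint set of order $m$* is a nonempty set $\{f: L_i(f)=y_i\ \forall i\in\mathbb N_m\}$ with all $L_i\in\mathcal D$. The $L_i$ may be dependent or zero. We call $\mathcal D$ a *data space* if

- (D1) $\|f\|=\sup\{|L(f)|:L\in\mathcal D,\ \|L\|\le1\}$ for all $f\in\mathcal B$;
- (D2) $S(A)\neq\emptyset$ for every constraint set $A$.

By weak\* compactness, a predual of $\mathcal B$ is a data space. In particular so is $\mathcal B^*$ when $\mathcal B$ is reflexive, which is the setting of [11, 12]. Other examples are the simple functions for $L^1[0,1]$, the finitely supported measures for $C[0,1]$, and the finitely supported sequences for $c_0$. In these three cases (D2) holds because any finite set of data is preserved by a finite rank projection of norm one.

We will use two further standard results. The first is contained in [10, Theorems 23.4, 24.7, 27.4], and the second in [7, Chapter 3].

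**Proposition 2.3** *(Subgradients). Let $\varphi:\mathbb R^2\to\mathbb R$ be convex. Its subdifferentials $\partial\varphi(p)$ are nonempty, compact and convex, and are uniformly bounded for $p$ in a bounded set. The one-sided derivative of $\varphi$ at $p$ in direction $v$ is $\max_{\xi\in\partial\varphi(p)}\langle\xi,v\rangle$. A point of a line minimises $\varphi$ on that line if and only if it has a subgradient orthogonal to the line.*

**Proposition 2.4** *(Choquet's lemma). Let $f$ be an extreme point of a compact convex set $C$ in a real Hausdorff locally convex space, and let $U$ be a neighbourhood of $f$. There are a continuous linear functional $L$ and a number $c<L(f)$ with $\{u\in C:L(u)>c\}\subset U$.*

## 3 Existence of representer theorems for general norms

Fix a data space $\mathcal D$ for $\mathcal B$. We use the notion of admissibility from [11, 12], but keep track of the number of constraints.

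**Definition 3.1** *(Admissible regulariser).* A function $\Omega$ is *$m$-admissible* if every feasible problem (1) with $L_1,\dots,L_m\in\mathcal D$ has a solution $f_0$ such that
$$\sum_{i=1}^m c_iL_i\in J(f_0)$$
for some scalars $c_i$. It is *admissible* if it is $m$-admissible for all $m$.

By Proposition 2.1 this says that on each constraint set $A$ of order $m$, the minimum of $\Omega$ is attained at a point of $S(A)$. The case $A=\mathcal B$ shows that $\Omega$ is smallest at $0$.

**Theorem 3.2.** *Let $\mathcal B$ be real, or complex and strictly convex, and let $1\le m<\dim\mathcal B$. A function $\Omega$ is $m$-admissible if and only if there is a non-decreasing $h:[0,\infty)\to(-\infty,\infty]$ such that*

*(i) $\Omega(f)\ge h(\|f\|)$ for all $f\in\mathcal B$;*

*(ii) for every constraint set $A$ of order $m$, $\Omega$ attains a minimum on $S(A)$, and this minimum is at most $h(d(A)+)$.*

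*One can always take*
$$h(r)=\inf\{\Omega(g):\|g\|\ge r\}.\tag{2}$$
*In particular, $\Omega$ is admissible if and only if there is such an $h$ for which (ii) holds for all constraint sets with more than one point.*

Thus, apart from the countably many radii at which $h$ jumps, an admissible regulariser lies above a radial function and touches it in every set of minimal norm interpolants. The substance of the theorem is that one function $h$ serves for all data.

As in [6, 11, 16], the proof moves around a ball in small steps along tangents. For a general norm, however, we cannot choose where a step lands, since admissibility only provides *some* point of a face. We must both control the accumulated error and hit a prescribed constraint set exactly, whichever points are provided. The following notion records what we know about the sublevel sets of $\Omega$.

**Definition 3.3** *(Stable set).* Let $\varphi$ be a real function on an affine space. A subset $K$ is *stable for $\varphi$* if every line which meets $K$ contains a point of $K$ minimising $\varphi$ on that line.

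**Lemma 3.4.** *Let $\varphi:\mathbb R^2\to\mathbb R$ be convex with bounded sublevel sets, and let $G$ be its set of global minimisers. Let $K$ be stable for $\varphi$ and let $g\in K$. Then $K$ meets every line $\ell$ with $\ell\cap G=\emptyset$ and $\min_\ell\varphi<\varphi(g)$.*

*Proof.* We say that a *step* leads from $p\in K$ to $p'\in K$ if $p'$ minimises $\varphi$ on a line through $p$.

***Part 1:*** *(Turning with arbitrarily small loss)*

Let $p_0\in K$, let $\varphi(q)<\varphi(p_0)$, and let $u$ be a Euclidean unit vector. We claim that finitely many steps lead from $p_0$ to a point $p$ with
$$\varphi(p)>\varphi(q),\qquad\langle u,p-q\rangle>0.\tag{3}$$

After translating and adding a constant, we may assume $0\in G$ and $\varphi(0)=0$. Let $C$ bound the lengths of all points of $\{\varphi\le\varphi(p_0)\}$ and of all subgradients at these points. As $p_0\notin G$, it has a subgradient $\lambda_0u_0$ with $\lambda_0>0$ and $|u_0|=1$. Put $r_0=\varphi(p_0)>0$ and choose $N$ with
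$$r_0-17C^2/N>\max\{\varphi(q),r_0/2\}.\tag{4}$$

Let $u_0,u_1,\dots,u_N=u$ be obtained by successive rotations through the same angle, of size $\delta\le\pi/N$. Choose $p_{k+1}\in K$ minimising $\varphi$ on the line through $p_k$ orthogonal to $u_{k+1}$. It has a subgradient $\lambda_{k+1}u_{k+1}$ with $\lambda_{k+1}\in\mathbb R$. The values $r_k=\varphi(p_k)$ do not increase, and comparison with $\varphi(0)$ gives
$$r_k\le\lambda_k\langle u_k,p_k\rangle.\tag{5}$$

Suppose that $\lambda_0,\dots,\lambda_j>0$ for some $j<N$. Write $a_k=u_{k+1}-u_k$. For $k\le j$,
$$0\le r_k-r_{k+1}\le\lambda_k\langle u_k,p_k-p_{k+1}\rangle=\lambda_k\langle a_k,p_{k+1}-p_k\rangle\le C\langle a_k,p_{k+1}-p_k\rangle.$$
Since $|a_k|\le\delta$ and $|a_k-a_{k-1}|\le\delta^2$, summation by parts yields
$$r_0-r_{j+1}\le C\Big(\langle a_j,p_{j+1}\rangle-\langle a_0,p_0\rangle-\sum_{k=1}^j\langle a_k-a_{k-1},p_k\rangle\Big)\le C^2(2\delta+N\delta^2)\le\frac{17C^2}{N}.$$
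Hence $r_j\ge r_{j+1}>\max\{\varphi(q),r_0/2\}$. By (4) and (5),
$$\langle u_{j+1},p_{j+1}\rangle=\langle u_{j+1},p_j\rangle\ge\langle u_j,p_j\rangle-C\delta\ge\frac{r_0}{2C}-\frac{\pi C}{N}>0.$$
Now (5) gives $\lambda_{j+1}>0$. By induction $\lambda_N>0$ and $r_N>\varphi(q)$. Finally $0>\varphi(q)-r_N\ge\lambda_N\langle u,q-p_N\rangle$, so $p_N$ satisfies (3).

***Part 2:*** *(Some step crosses the line)*

Assume from now on that $K\cap\ell=\emptyset$, and fix $q\in\ell$ with $\varphi(q)<\varphi(g)$. The convex set $G$ lies strictly on one side of $\ell$. Apply Part 1 with the two normals of $\ell$ in turn, first to reach that side and then to reach the other. Some step leads from a point $a\in K$ on the side of $G$ to a point $b\in K$ on the other side.

Choose new affine coordinates $(x,y)$ with $a=(0,0)$, $\ell=\{x=1\}$ and $b=(x_b,0)$. Then $x_b>1$ and $G\subset\{x<1\}$. Fix $o=(x_o,y_o)\in G$. Since $b\notin G$ minimises $\varphi$ on the $x$-axis, we have $y_o\ne0$. After a reflection, $y_o<0$.

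***Part 3:*** *(Rotating the crossing step)*

Each line $\ell_z=\{y=zx\}$ passes through $a$, so we can choose a minimiser $(\psi(z),z\psi(z))\in K$ on it. We take $\psi(0)=x_b$. These points lie in the bounded set $\{\varphi\le\varphi(a)\}$, and $\psi$ never takes the value $1$. By continuity of $\varphi$, any limit of these points as $z\to z'$ minimises $\varphi$ on $\ell_{z'}$.

The set $I=\{z:y_o<zx_o\}$ is an open interval containing $0$. Let
$$z^*=\inf\{z\in I:\psi(z)>1\},$$
which is finite because $z\psi(z)$ is bounded. Choose $z_j\ge z^*$ in $I$ with $z_j\to z^*$, $\psi(z_j)>1$ and $\psi(z_j)\to\beta\ge1$. The point $(\beta,z^*\beta)$ minimises $\varphi$ on $\ell_{z^*}$ and is not in $G$. Thus $o\notin\ell_{z^*}$, and since $z^*\in\overline I$ it follows that $z^*\in I$. Consequently $\psi<1$ immediately to the left of $z^*$, and $\psi$ has a cluster value $\alpha\le1$ as $z\uparrow z^*$.

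Replace $y$ by $y-z^*x$ and $z$ by $z-z^*$. Now $z^*=0$, and $y_o$ is again negative. The numbers $\alpha$, $\beta$ and $\psi(0)$ all lie in the interval on which $\varphi(\cdot,0)$ takes its minimum value $r$, and $r>\varphi(o)$.

***Part 4:*** *(The minimisers can jump in one direction only)*

Suppose $x_0>0$ is an interior point of that interval. Every subgradient at $(x_0,0)$ has the form $(0,\lambda)$, and $r>\varphi(o)\ge r+\lambda y_o$ forces $\lambda>0$. Write $\partial\varphi(x_0,0)=\{0\}\times[\lambda_-,\lambda_+]$. By Proposition 2.3, as $z\to0^\pm$,
$$r+\lambda_\pm z\psi(z)\le\varphi(\psi(z),z\psi(z))\le\varphi(x_0,zx_0)=r+\lambda_\pm zx_0+o(|z|).$$
Dividing by $\lambda_\pm z$ gives
$$\limsup_{z\downarrow0}\psi(z)\le x_0\le\liminf_{z\uparrow0}\psi(z).\tag{6}$$

If $\psi(0)>1$, we may take $x_0\in(1,\psi(0))$, and (6) contradicts $\alpha\le1$. If $\psi(0)<1$, then all $z_j$ are positive. We may take $x_0\in(\max\{0,\psi(0)\},1)$, and (6) contradicts $\beta\ge1$. Hence $K$ meets $\ell$. ∎

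We now pass from planes to finite dimensional spaces. Over $\mathbb C$ a line does not separate the plane, and a winding number takes the place of the crossing argument.

**Lemma 3.5.** *Let $Q$ be a normed space with $2\le\dim Q<\infty$ which is real, or complex and strictly convex. Let $K\subset Q$ be stable for the norm and let $g\in K$. Then $K$ meets every line $\ell$ with $d(\ell)<\|g\|$.*

*Proof.* The line through $0$ and $g$ shows that $0\in K$, so we may assume $0\notin\ell$. Fix $q\in S(\ell)$. Note that the intersection of $K$ with an affine subspace is stable for the restriction of the norm to that subspace.

***Part 1:*** *(Real spaces)*

Write $\ell=q+\mathbb Rv$ and $E=\operatorname{span}\{q,v\}$. The only minimiser of the norm on $E$ is $0$. By Lemma 3.4 it is therefore enough to find a point of $K\cap E$ of norm greater than $\|q\|$. We may assume $g\notin E$, and we will show that $K$ meets $t\ell$ for some $t\in(1,\|g\|/\|q\|)$.

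Let $E_t$ be the affine plane through $g$ and $t\ell$, and let $G_t=S(E_t)$. If $G_t$ is disjoint from $t\ell$, Lemma 3.4 applies in $E_t$. If $G_t\subset t\ell$, consider a line through $g$ and a point of $G_t$. All its points of minimal norm lie in $G_t$, and one of them lies in $K$.

The remaining case is that $G_t$ has points both on and off $t\ell$. We show that this happens for at most two values of $t$. Let $\rho(p)=\operatorname{dist}(p,\mathbb Rv)$. In this case the convex function
$$s\mapsto\rho(tq+s(g-tq))$$
is minimised at $0$ and at some $s\ne0$, so one of its one-sided derivatives at $0$ vanishes. For $s<1$ the function equals $t(1-s)\rho\big(q+\frac{s}{t(1-s)}g\big)$. Its one-sided derivatives at $0$ are thus $\gamma_\pm-t\|q\|$, where $\gamma_\pm$ are those of $s\mapsto\rho(q+sg)$. Hence $t$ is one of the numbers $\gamma_\pm/\|q\|$.

***Part 2:*** *(Strictly convex complex spaces)*

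We show that $q\in K$. Passing to a subspace containing $q$ and $g$, we may assume $\dim Q=2$. For $0\ne L\in Q^*$ there is a unique unit vector $x_L$ with $L(x_L)=\|L\|$. By uniqueness and compactness it depends continuously on $L$. The only point of minimal norm on the line $\{L=L(p)\}$ is
$$P_Lp=L(p)\,x_L/\|L\|,$$
so $P_LK\subset K$. Choose $M\in Q^*$ with $\|M\|=1$ and $M(q)=\|q\|$. It suffices to find $p\in K$ with $M(p)=\|q\|$, for then $q=P_Mp$.

Choose $L_0$ of norm one, linearly independent of $M$, with $|L_0(g)|>\|q\|$. For $N\in\mathbb N$ and $|z|\le1$ put
$$\Delta=(zM-L_0)/N,\qquad L_k=L_0+k\Delta\quad(0\le k\le N).$$
For $k<N$ we have $L_k\neq0$, so we can define $p_0=g$ and $p_{k+1}=P_{L_k}p_k\in K$. The function $\Phi(z)=M(p_N)$ is continuous on the closed unit disc.

Now let $|z|=1$ and write $x_k=x_{L_k}$. By linear independence, $\|L_k\|\ge\kappa$ for some $\kappa>0$ independent of $z$, $k$ and $N$. We have $L_{k+1}(p_{k+1})=L_k(p_k)L_{k+1}(x_k)/\|L_k\|$ and $\|L_0\|=\|L_N\|=1$. Therefore
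$$z\Phi(z)=L_N(p_N)=L_0(g)\prod_{k=0}^{N-1}w_k,\qquad w_k=\frac{L_{k+1}(x_k)}{\|L_{k+1}\|}.\tag{7}$$
Since $\operatorname{Re}L_k(x_{k+1}-x_k)\le0$,
$$0\le1-\operatorname{Re}w_k=\frac{\operatorname{Re}L_{k+1}(x_{k+1}-x_k)}{\|L_{k+1}\|}\le\frac{\operatorname{Re}\Delta(x_{k+1}-x_k)}{\kappa}.$$
The right-hand side telescopes, giving $\sum_k(1-\operatorname{Re}w_k)\le4/(\kappa N)$. For large $N$, every $w_k$ thus has positive real part, and
$$|\Phi(z)|\ge|L_0(g)|\Big(1-\frac4{\kappa N}\Big)>\|q\|\qquad\text{for all }|z|=1.$$
As $z$ runs around the circle, no $w_k$ winds around $0$. By (7), $\Phi$ has winding number $-1$ about $0$, and hence also about $\|q\|$. So $\Phi$ takes the value $\|q\|$ in the disc. ∎

With these two lemmas the main theorem follows by taking a quotient.

*Proof (Of Theorem 3.2).*

***Part 1:*** *(The conditions are sufficient)*

Let $f_0$ minimise $\Omega$ on $S(A)$. Any $g\in A\setminus S(A)$ has $\|g\|>d(A)$, so
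$$\Omega(f_0)\le h(d(A)+)\le h(\|g\|)\le\Omega(g).$$
Thus $f_0$ minimises $\Omega$ on $A$.

***Part 2:*** *(The conditions are necessary)*

Let $\Omega$ be $m$-admissible. The function (2) is non-decreasing, is bounded below by $\Omega(0)$, and satisfies (i). For (ii) we must show that, for each constraint set $A$ of order $m$,
$$\min_A\Omega\le\Omega(g)\qquad\text{whenever }\|g\|>d(A).\tag{8}$$

This is clear if $A=\mathcal B$. Otherwise $A$ is defined by independent $L_1,\dots,L_n\in\mathcal D$ with $1\le n\le m$. By (D1), the set of $L\in\mathcal D$ with $|L(g)|>d(A)\|L\|$ is nonempty and open in $\mathcal D$. Also $\dim\mathcal D>m$, because $\mathcal D$ separates points. So we can choose such an $L$ outside $\operatorname{span}\{L_i\}$.

Let $\pi:\mathcal B\to Q$ be the quotient map by the common kernel of $L_1,\dots,L_n,L$. Then $\dim Q=n+1$, the set $\pi(A)$ is a line, $A=\pi^{-1}(\pi(A))$, and
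$$\|\pi g\|\ge|L(g)|/\|L\|>d(A)=d(\pi(A)).$$
By (D2), unit vectors of $Q$ lift to unit vectors of $\mathcal B$. Hence $Q$ is strictly convex if $\mathcal B$ is.

We claim that $K=\pi(\{\Omega\le\Omega(g)\})$ is stable for the norm of $Q$. If a line $\ell$ meets $K$, then $\pi^{-1}(\ell)$ is a constraint set of order $m$ containing a point where $\Omega\le\Omega(g)$. By $m$-admissibility some $f\in S(\pi^{-1}(\ell))$ has $\Omega(f)\le\Omega(g)$. Then $\pi f\in K\cap\ell$ and $\|\pi f\|\le\|f\|=d(\ell)$, as claimed.

By Lemma 3.5, $K$ meets $\pi(A)$, which proves (8).

For the last assertion, note that (2) does not depend on $m$. Every constraint set with more than one point can be written with fewer than $\dim\mathcal B$ constraints, and one-point sets impose no condition on $\Omega$. ∎

**Corollary 3.6.** *Let $\mathcal B$ be strictly convex, real or complex. Then $\Omega$ is admissible if and only if it is $1$-admissible, if and only if*
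$$\Omega(f)\le\Omega(g)\quad\text{whenever }\|f\|<\|g\|\text{ and }J(f)\cap\mathcal D\ne\emptyset.\tag{9}$$

*Proof.* Let $\Omega$ be $1$-admissible and $L\in J(f)\cap\mathcal D$. The set $A=\{L=L(f)\}$ has $S(A)=\{f\}$, so (8) gives (9). Conversely, for any constraint set $A$, the unique point of $S(A)$ has a dual element in $\mathcal D$, and all other points of $A$ have larger norm. So (9) implies admissibility. ∎

When $\mathcal D=\mathcal B^*$, condition (9) says that $h(\|f\|)\le\Omega(f)\le h(\|f\|+)$ for all $f$, with $h$ as in (2). This is the conclusion of [11, Theorem 3.2], now also over $\mathbb C$.

**Remark 3.7.** For $m=1$, inequality (8) is the bound of [13, Lemma 2.6], whose extension to general spaces is conjectured there. It thus holds in every real reflexive space. We use strict convexity of complex spaces to make $\Phi$ continuous, and we do not know whether the theorem holds without it.

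## 4 The extreme solutions are determined by the space

In this section $\mathcal B$ is the dual of a real Banach space $\mathcal D$, which serves as the data space. We identify exactly where a semicontinuous regulariser has to be radial. For $f\in\mathcal B$ let
$$T(f)=\{v:\|f\pm\varepsilon v\|\le\|f\|\text{ for both signs and some }\varepsilon>0\}.$$
By convexity this is a linear subspace. Its dimension is that of the smallest face containing $f$ of the ball of radius $\|f\|$. Every $L\in J(f)$ vanishes on $T(f)$, since $L(f\pm\varepsilon v)\le L(f)$. Put
$$\Sigma_m=\{f:\dim T(f)<m\}.$$
In $\ell^1$, for example, $\Sigma_m$ consists of the vectors with at most $m$ nonzero entries.

Boyer, Chambolle, De Castro, Duval, de Gournay and Weiss [3, Theorem 1] showed that extreme minimal norm interpolants for $m$ constraints lie in $\Sigma_m$; see also Bredies and Carioni [4]. That result gives the sufficiency in (a) below. Our contribution is the converse.

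**Theorem 4.1.** *Let $\Omega$ be weak\* lower semicontinuous.*

*(a) For $1\le m<\dim\mathcal B$, $\Omega$ is $m$-admissible if and only if there is a non-decreasing $h$ such that*
$$\Omega(f)\ge h(\|f\|)\ \text{ on }\mathcal B,\qquad\Omega(f)=h(\|f\|)\ \text{ on }\Sigma_m.$$
*In this case, for each constraint set $A$ of order $m$, every extreme point of $S(A)$ minimises $\Omega$ on $A$.*

*(b) If $\dim\mathcal B=\infty$, then $\Omega$ is admissible if and only if it is a non-decreasing function of the norm.*

*Proof.*

***Part 1:*** *(Sufficiency)*

In (b) this follows from (D2). In (a), let $A$ be defined by $L_1,\dots,L_m$, with common kernel $Z$. The set $S(A)$ is nonempty, convex and weak\* compact, so it has extreme points by the Krein–Milman theorem. Let $f$ be any of them.

We recall why $f\in\Sigma_m$. This is clear if $f=0$. Otherwise choose $L\in J(f)\cap\operatorname{span}\{L_i\}$. Both $T(f)$ and $Z$ lie in $\ker L$, where $Z$ has codimension at most $m-1$. Extremality gives $T(f)\cap Z=\{0\}$, so $\dim T(f)<m$.

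It follows that $\Omega(f)=h(d(A))\le h(\|g\|)\le\Omega(g)$ for all $g\in A$.

***Part 2:*** *(Necessity in (a))*

Take $h$ from (2). We must show that $\Omega(f)\le\Omega(g)$ whenever $f\in\Sigma_m$ and $\|f\|\le\|g\|$. This is known for $f=0$. Otherwise, replacing $f$ by $tf\in\Sigma_m$ and letting $t\uparrow1$, we may assume $\|f\|<\|g\|$.

Choose $L_1,\dots,L_{m-1}\in\mathcal D$ which separate the points of $T(f)$. Then $f$ is an extreme point of the weak\* compact convex set
$$C=\{u:\|u\|\le\|f\|,\ L_i(u)=L_i(f)\ \forall i<m\}.$$
Let $U$ be a weak\* neighbourhood of $f$. Proposition 2.4 provides $L_m\in\mathcal D$ with $\{u\in C:L_m(u)=L_m(f)\}\subset U$. The constraint set $A=\{u:L_i(u)=L_i(f)\ \forall i\in\mathbb N_m\}$ has $d(A)\le\|f\|<\|g\|$ and $S(A)\subset U$. By (8), $U$ meets $\{\Omega\le\Omega(g)\}$. This set is weak\* closed, so it contains $f$.

***Part 3:*** *(Necessity in (b))*

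Every weak\* neighbourhood $U$ of any point $f$ contains a constraint set through $f$. If $\|f\|<\|g\|$, then (8) again shows that $U$ meets $\{\Omega\le\Omega(g)\}$. We conclude as in Part 2. ∎

In [11, Section 4] the solution given by the representer theorem was shown to be independent of the regulariser. For a general norm the regulariser may prefer some minimal norm interpolants to others. Theorem 4.1 shows that a weak\* lower semicontinuous regulariser must keep all the extreme ones.

**Remark 4.2** *(No fixed number of constraints suffices).* On $\ell^1$, or on $\ell^1_n$ with $n\ge m+2$, Theorem 4.1 shows that
$$\Omega(f)=\|f\|_1+|f_1f_2\cdots f_{m+1}|$$
is $m$-admissible but not $(m+1)$-admissible.

For $m=1$ and $n=3$ the failure can be seen directly. Under the constraints $f_1=f_2$ and $4f_1+f_3=12$, the only point of minimal norm is $(3,3,0)$. But $\Omega(3,3,0)=15>12=\Omega(0,0,12)$.

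On every proper face of a ball, the minimum of this $\Omega$ is the radius. The example therefore contradicts the sufficiency statements of [12, Lemma 3.2, Theorem 3.7] and [13, Lemma 2.3]. The proofs of those lemmas treat a vector annihilated by one linear combination of the $L_i$ as annihilated by all of them. The strictly convex case is unaffected.

## 5 Point evaluations suffice for smooth kernels

So far the data functionals have formed a linear space, which point evaluations do not. Let $X\subset\mathbb R^d$ be convex with more than one point. Let $k$ be a real, strictly positive definite kernel on $X$ with reproducing kernel Hilbert space $\mathcal H$. The functions $k_x=k(x,\cdot)$ are linearly independent, and their span $\mathcal H_0$ is dense. For finite $F\subset X$, let $P_F$ be the orthogonal projection onto $V_F=\operatorname{span}\{k_x:x\in F\}$.

We call $\Omega$ *point-admissible* if, for every nonempty finite $F$ and all values $y_x$, the problem
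$$\min\{\Omega(f):f\in\mathcal H,\ f(x)=y_x\ \forall x\in F\}$$
has a solution in $V_F$. The only element of $V_F$ which agrees with $g$ on $F$ is $P_Fg$. So the condition says that $\Omega(P_Fg)\le\Omega(g)$ for all such $F$ and all $g\in\mathcal H$.

**Theorem 5.1.** *Suppose that, uniformly on each closed line segment in $X$,*
$$\|k_x-k_{x'}\|^2=k(x,x)-2k(x,x')+k(x',x')=o(|x-x'|)\quad\text{as }|x-x'|\to0.\tag{10}$$
*Then $\Omega$ is point-admissible if and only if*
$$\Omega(f)\le\Omega(g)\quad\text{whenever }f\in\mathcal H_0,\ g\in\mathcal H,\ \|f\|<\|g\|.\tag{11}$$
*A norm lower semicontinuous $\Omega$ is point-admissible if and only if it is a non-decreasing function of the norm.*

Condition (10) holds for all continuously differentiable kernels, including the Gaussian kernel and the Matérn kernels of order $\nu>1/2$.

The idea of the proof is to move two interpolation nodes slowly around a loop, interpolating again after each small move. Almost no norm is lost, but the function returns rotated. That slowly varying projections produce rotations is known from the quantum Zeno effect (Anandan and Pines [1], Burgarth et al. [5]). We have to show that moving nodes produces all rotations.

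Fix $F=\{x_1,\dots,x_n\}$ with $n\ge2$, and put $V=V_F$. Let $b_i\in V$ be a unit vector orthogonal to all $k_{x_j}$ with $j\ne i$. The $b_i$ form a basis of $V$. Let $D_i(\tau):V\to V$ multiply $b_i$ by $\tau$ and fix its orthogonal complement.

**Lemma 5.2.** *Assume (10) and let $\Omega$ be point-admissible. Let $\Gamma$ be the semigroup of linear maps $W:V\to V$ with $\Omega(Wg)\le\Omega(g)$ for all $g\in V$. Then $\Gamma$ contains $D_i(\tau)$ for all $i$ and all $\tau\in[0,1]$, and its closure $\overline\Gamma$ contains $SO(V)$.*

*Proof.* Call $i\ne j$ *neighbours* if the segment $[x_i,x_j]$ contains no other point of $F$. Any two indices are joined by a chain of neighbours.

Fix neighbours $i,j$. Put $F'=F\setminus\{x_i,x_j\}$ and $x(t)=(1-t)x_i+tx_j$ for $t\in[0,1]$. Let $e(t)$ be the normalised component of $k_{x(t)}$ orthogonal to $V_{F'}$. The vectors $e(t)$ are linearly independent. For $t\ne s$, let $\nu_s(t)$ be the normalised component of $e(t)$ orthogonal to $e(s)$.

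Normalisation is Lipschitz away from zero, so (10) gives $\|e(t)-e(t')\|^2=o(|t-t'|)$ uniformly. The same holds for $\nu_s$ on any compact interval not containing $s$.

For $s<t$ let $\Pi_{s,t}=\operatorname{span}\{e(s),e(t)\}$. Then $P_{s,t}=P_{F'\cup\{x(s),x(t)\}}$ is the projection onto the orthogonal sum $V_{F'}\oplus\Pi_{s,t}$, and it does not increase $\Omega$. Note that $\Pi_{0,1}=\operatorname{span}\{b_i,b_j\}$ and $\nu_0(1)=\pm b_j$.

***Part 1:*** *(Moving one node out and back)*

On $V$ we have $P_{0,1}P_{0,t}=D_j(\tau)$ with $\tau=\langle\nu_0(t),\nu_0(1)\rangle^2$. This number is continuous in $t\in(0,1]$. It equals $1$ at $t=1$, and is less than $1$ otherwise by linear independence. Taking powers gives $D_j(\tau)\in\Gamma$ for all $\tau\in(0,1]$. Also $D_j(0)=P_{F\setminus\{x_j\}}|_V\in\Gamma$. Every index has a neighbour, so the first claim follows.

***Part 2:*** *(Moving two nodes around a loop)*

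Orient $\Pi_{s,t}$ by the basis $(e(s),e(t))$, and let $\theta(s,t)\in(0,\pi)$ be the angle between these two vectors.

Fix $s$ and $t',t''>s$, and let $t'=t_0,\dots,t_N=t''$ be equally spaced. The product $P_{s,t_N}\cdots P_{s,t_1}$ fixes $V_{F'}$ and $e(s)$. It sends $\nu_s(t')$ to $\nu_s(t'')$ multiplied by
$$\prod_{l=0}^{N-1}\Big(1-\tfrac12\|\nu_s(t_{l+1})-\nu_s(t_l)\|^2\Big).$$
The factors are uniformly $1-o(1/N)$, so this number tends to $1$. In the limit we obtain the orientation preserving isometry $\Pi_{s,t'}\to\Pi_{s,t''}$ which fixes $e(s)$. Thus moving $t$ preserves the oriented angle from $e(s)$ to a vector. In the same way, moving $s$ preserves the oriented angle from $e(t)$.

For $0\le s<\frac12$, compose four such limits along the loop
$$(0,1)\to(0,\tfrac12)\to(s,\tfrac12)\to(s,1)\to(0,1).$$
The result lies in $\overline\Gamma$, fixes $V_{F'}$, and rotates $\Pi_{0,1}$ through the angle
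$$\eta(s)=-\theta(0,\tfrac12)+\theta(s,\tfrac12)-\theta(s,1)+\theta(0,1).$$
The function $\eta$ is continuous, $\eta(0)=0$, and
$$\lim_{s\uparrow1/2}\eta(s)=\theta(0,1)-\theta(0,\tfrac12)-\theta(\tfrac12,1)<0.$$
Here we use that the triangle inequality for angles is strict for linearly independent vectors. So $\eta$ takes all sufficiently small negative values. Since $\overline\Gamma$ is a semigroup, it contains every rotation of $\operatorname{span}\{b_i,b_j\}$, extended by the identity on the orthogonal complement.

***Part 3:*** *(These rotations generate all rotations)*

The finite products of these rotations, over all pairs of neighbours, form a group. Its closure lies in $\overline\Gamma$ and is a Lie subgroup of $SO(V)$ by the closed subgroup theorem. Write $(a\wedge b)v=\langle b,v\rangle a-\langle a,v\rangle b$. The Lie algebra contains $b_i\wedge b_j$ whenever $i,j$ are neighbours. For a unit vector $b$,
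$$[a\wedge b,\,b\wedge c]=a\wedge c-\langle b,c\rangle\,a\wedge b-\langle a,b\rangle\,b\wedge c.$$
Following chains of neighbours, we see that the Lie algebra contains every $b_i\wedge b_j$, and hence all skew-symmetric maps. As $SO(V)$ is connected, the subgroup is all of $SO(V)$. ∎

*Proof (Of Theorem 5.1).*

***Part 1:*** *(Condition (11) is sufficient)*

The vector $P_Fg\in\mathcal H_0$ either equals $g$ or has smaller norm.

***Part 2:*** *(Condition (11) is necessary)*

Let $f\in\mathcal H_0$ and $\|f\|<\|g\|$. By density of $\mathcal H_0$, we can choose $F$ with at least two points such that $f\in V=V_F$ and $\|P_Fg\|>\|f\|$. Replacing $g$ by $P_Fg$, we may assume $g\in V$.

Every point of the ball of radius $\|g\|$ in $V$ has the form $R'D_1(\tau)Rg$ with $R,R'\in SO(V)$ and $\tau\in[0,1]$. By Lemma 5.2, the closure of $\Gamma g$ contains this ball. It therefore suffices to find a nonempty open subset of the ball on which $\Omega\ge\Omega(f)$.

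Fix $0<\varepsilon<(\|g\|-\|f\|)/n$. For $t\in(-\varepsilon,\varepsilon)^n$ put $f_0=f$ and $f_i=f_{i-1}+t_ib_i$. Suppose that
$$t_i\langle f_{i-1},b_i\rangle\ge0\qquad\forall i\in\mathbb N_n.\tag{12}$$
Then $f_{i-1}=D_i(\tau_i)f_i$ for some $\tau_i\in[0,1]$, so $\Omega(f)\le\Omega(f_n)$.

Condition (12) holds on a nonempty open set of $t$. Indeed, suppose the first $i-1$ inequalities hold on a nonempty open set of $(t_1,\dots,t_{i-1})$. On some nonempty open subset, the continuous function $\langle f_{i-1},b_i\rangle$ is everywhere non-negative or everywhere non-positive. We let $t_i$ range over $(0,\varepsilon)$ or $(-\varepsilon,0)$ accordingly. Since the $b_i$ form a basis, the resulting points $f_n$ fill the required open set.

***Part 3:*** *(Lower semicontinuous regularisers)*

Assume (11) and let $0<\|f\|\le\|g\|$. Then $f$ is a limit of elements of $\mathcal H_0$ of norm less than $\|g\|$, so lower semicontinuity gives $\Omega(f)\le\Omega(g)$. The same inequality holds for $f=0$ by (11). Hence $\Omega$ is a non-decreasing function of the norm. The converse follows from Part 1. ∎

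**Remark 5.3** *(Sharpness).* In (10), $o$ cannot be replaced by $O$. The Brownian kernel $k(x,x')=\min\{x,x'\}$ on $(0,1]$ has $\|k_x-k_{x'}\|^2=|x-x'|$ and $\|f\|^2=\int_0^1|f'|^2$. The projection $P_F$ averages $f'$ between consecutive points of $F\cup\{0\}$ and sets it to zero after the last one. So the continuous regulariser $\Omega(f)=\int_0^1|f'|$ is point-admissible. It violates (11), since
$$\|k_1\|=1<\tfrac32=\|3k_{1/4}\|,\qquad\Omega(k_1)=1>\tfrac34=\Omega(3k_{1/4}).$$

## A Appendix

The hypothesis of [13, Lemma 2.6] amounts to a representer theorem for those single constraints which have a minimal norm interpolant. We show that in a general Banach space this does not imply (8).

**Proposition A.1.** *There are a real Banach space isomorphic to $c_0$ and a real-valued regulariser $\Omega$ with the following properties. On every closed hyperplane $H$ with $S(H)\ne\emptyset$, some point of $S(H)$ minimises $\Omega$. Nevertheless (8) fails for one such hyperplane.*

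*Proof.* Choose a sequence $(\phi_n)$ which is dense in the unit ball of $\ell^1$ and linearly independent modulo the finitely supported sequences. This can be done inductively, because proper subspaces have empty interior. On $\mathbb R\times c_0$ put
$$M(t,y)=t,\qquad L_n(t,y)=(1-n^{-2})t+n^{-1}\phi_n(y),$$
$$\|(t,y)\|=\max\Big\{\|y\|_\infty,\ \sup_n|L_n(t,y)|\Big\}.$$
This norm lies between $\max\{|t|,\|y\|_\infty\}$ and $|t|+\|y\|_\infty$. Let $A=\{M=1\}$ and $e=(1,0)\in S(A)$. Define $\Omega(f)=\|f\|+1$ on $A$, and $\Omega(f)=\|f\|$ elsewhere. Then $e$ minimises $\Omega$ on $A$, but $\Omega(e)=2>\frac32=\Omega(\frac32e)$. So (8) fails for $A$.

Now let $H\ne A$ be a closed hyperplane and $f\in S(H)$. It suffices to find a point of $S(H)\setminus A$, since any such point minimises $\Omega$ on $H$. We may assume $f=(1,y)\in A$. By Proposition 2.1, $H=f+\ker L$ for some $L\in J(f)$.

First, $y\neq0$. Indeed, $\|(1,w)\|\le1+\|w\|_\infty^2/4$ whenever $\|w\|_\infty\le1$. This gives $J(e)=\{M\}$, so $y=0$ would imply $H=A$.

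Consequently $\phi_n(y)>\|y\|_\infty/2$ for infinitely many $n$, and so $\|f\|>1$. Since $L_n(f)\to1$ and $y_j\to0$, only finitely many of the $L_n$ and of the coordinate functionals of $c_0$ have modulus $\|f\|$ at $f$. The others stay below $\|f\|$ by a fixed margin.

The functional $M$ is not a linear combination of these finitely many functionals, because their restrictions to $c_0$ are independent while $M$ vanishes there. So some $v$ with $M(v)\ne0$ is annihilated by all of them. For small $\varepsilon>0$ we have $\|f\pm\varepsilon v\|=\|f\|$, which forces $L(v)=0$. Thus $f+\varepsilon v\in S(H)\setminus A$. ∎
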